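# Meet Me at the Edge: The Exact Value of Mobility Prediction for Random-Walk Users under a Small Migration Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** In mobile edge computing, services migrate among edge nodes to stay near their users, and the operator pays for this out of a long-term budget. We ask how much latency could be saved, at the same budget, if future movement were known. We consider a fixed number of users performing mean-zero random walks with bounded steps on an infinite grid. A migration costs its hop count plus a fixed charge, and the budget $b$ per slot tends to zero. With hop-count latency and bounded computing delay, the ratio of the best online latency to the offline optimum tends to
$$\frac{\Gamma(1/4)^4}{8\pi^2}=2.188\ldots,$$
whatever the step law and the number of users. We also obtain the ratio in closed form when latency is a sum of $p$-th powers of coordinate distances, for every $p\ge1$. The main step is an exact solution of the offline problem, which is total variation regularization of a random walk. For hop-count latency we further determine the value of short and long prediction windows, on the scale $b^{-2}$, up to exponentially small errors.

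## I. Introduction

Mobile edge computing (MEC) reduces latency by hosting a user's service at a nearby base station. This benefit erodes as the user moves away, and restoring it requires a costly migration. Ouyang, Zhou and Chen [1] formulate the trade-off as minimizing time-averaged latency under a time-averaged migration budget. They propose a Lyapunov algorithm that uses no prediction, and state that its latency can be brought arbitrarily close to the offline optimum [1, Theorem 5].

That optimum is never evaluated in [1], and foresight ought to help. Suppose that a user has walked ten cells away from her service. An offline operator knows whether she is about to return and, if not, where she will linger. It can skip the useless migration and make the useful one early. This leads to our question: *what is the offline optimum, and how much of it is lost without prediction?*

We answer it for a fixed number of mean-zero random walks with bounded steps on the grid, as the budget $b$ tends to zero. For hop-count latency the results are as follows, where $S$ depends only on the step variances.

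1. The offline optimum is asymptotic to $(\Gamma(3/4)/\Gamma(1/4))^2\,S/b\approx0.1142\,S/b$ (Theorem 1). The online optimum is asymptotic to $S/(4b)$ (Theorem 2). Both theorems cover all exponents $p\ge1$.
2. An exact prediction window of $\theta/b^2$ slots saves $(\theta-O(e^{-c/\theta}))/b$ for small $\theta$ (Theorem 3). For large $\theta$, it brings the latency within $O(e^{-c\theta})/b$ of the offline optimum (Theorem 1).
3. An online policy that meets the budget and migrates only to the user's current cell has latency at least $S/(3b)-O(1)$, asymptotically more than $2.91$ times the offline optimum. For one user, identical nodes and a positive fixed charge, the algorithm of [1] with exact per-slot minimization is such a policy (Theorem 4).

The gap between online and offline latency persists on sufficiently large finite tori. The guarantee stated in [1] therefore cannot hold against an optimum that knows the future.

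Section II discusses earlier work, and Section III gives the model. Section IV describes the placement algorithms, which Section V analyzes. Section VI evaluates the formulas, and Section VII concludes.

## II. Related Work

Random walks are a standard mobility model for service migration, where online policies are computed by Markov decision processes [2], [3]. Placement with predictions is studied in [4], [5], and the worst-case counterpart is page migration (see [6]). These works design and bound policies, whereas we evaluate the offline optimum itself.

A second line of work concerns online tracking of a diffusion. With proportional movement costs, it is classical that one should reflect the tracking error at two barriers [7]. Cai, Rosenbaum and Tankov [8] give general asymptotic lower bounds. The constant in Theorem 2 is the classical one, and we include a proof only to cover our discrete setting.

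The closest work concerns offline approximation of Brownian paths. Kabluchko and Lifshits [9] solve the case in which both the error and the speed are penalized quadratically. The optimizer is then linear in the path, and not knowing the future costs a factor of two. Total variation under a *uniform* error bound is described by the truncated variation [10], [11], and quadratic energy under a uniform bound by the taut string [12]. Our problem combines total variation with an *averaged* error. We know of no earlier determination of its constant for any finite $p$.

We borrow several tools: the decomposition of total variation problems into levels [13], [14], work functions of two-state task systems [15], the stable laws of Brownian power functionals [16], and the equilibrium measure of an interval for a power kernel [17]. The new step is to average the work function against that measure. The resulting potential has a constant drift per unit of local time.

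## III. System Model and Problem Formulation

### A. Mobility and Service Placement Model

There is one MEC node at each point of $\mathbb Z^d$, and there are $N$ users. In slot $t$, user $k$ is at $X^k(t)$ and her service is at $Y^k(t)$, with $X^k(0)=Y^k(0)=0$. We index the $Nd$ coordinates of $X$ and $Y$ by $i$.

The steps $X(t)-X(t-1)$ are i.i.d. over time. Coordinate $i$ of a step has mean zero, variance $\sigma_i^2>0$ and absolute value at most $\kappa$. Different coordinates and users may be correlated.

A policy has *window* $w\in\{0,1,\dots,\infty\}$ if $Y(t)$ depends only on $X(0),\dots,X(t+w)$ and on randomness independent of $X$, which includes the workloads. Policies with $w=0$ are *online*, and those with $w=\infty$ are *offline*.

### B. QoS Model

Fix $p\ge1$. The latency in slot $t$ is $\sum_i|X_i(t)-Y_i(t)|^p$ plus a computing delay in $[0,C_0]$. For $p=1$ the first term is the total Manhattan distance. The equal-sharing computing delay of [1] is covered when workloads are bounded and capacities are bounded away from zero.

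### C. Migration Cost Model

With a fixed charge $c_0\ge0$, the migration cost in slot $t$ is
$$E(t)=\sum_k\Big(\|Y^k(t)-Y^k(t-1)\|_1+c_0\mathbf 1\{Y^k(t)\ne Y^k(t-1)\}\Big).$$
Up to units and random perturbations, the costs simulated in [1] correspond to $d=2$, $p=1$ and $c_0=1/2$.

### D. The Performance-Cost Trade-off

A policy meets the budget $b$ if $\limsup_T\frac1T\sum_{t\le T}\mathbb E\,E(t)\le b$. Its long-run latency is defined by the same kind of limit. Let $L_w(b)$ be the infimum of the long-run latency over policies with window $w$ that meet the budget. Put
$$\alpha=\frac1{p+1},\qquad s=\sum_i\sigma_i^{2(1-\alpha)},\qquad S=s^{p+1}.$$
The constants $C,c>0$, and those implied by $O(\cdot)$, depend only on $p,N,d,c_0,C_0$ and the step law.

## IV. Service Placement Algorithms

### A. Problem Transformation via Relaxation

In the *relaxed problem*, service positions are real, and there is neither a fixed charge nor a computing delay. Denote its value by $\bar L_w(b)$.

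**Lemma 1.** *We have $\bar L_w(b)\le L_w(b)$. For every integer $J\ge1$,*
$$L_w\big((1+c_0/J)b\big)\le\big(\bar L_w(b)^{1/p}+J(Nd)^{1/p}\big)^p+C_0 .$$

*Proof.* The first inequality is immediate. Given a relaxed policy $y$, draw $U$ uniformly from $[0,J)$ once, and set $Y_i=J\lfloor(y_i+U)/J\rfloor$. This map is monotone in $y_i$ and has mean $y_i$, so the expected distance moved is unchanged. Each migration has length at least $J$, so fixed charges add at most a fraction $c_0/J$. Finally $|Y_i-y_i|\le J$, and Minkowski's inequality applies. ∎

Take $J=\lceil b^{-1/2}\rceil$. The budget then changes by a factor $1+o(1)$, and a latency of order $b^{-p}$ changes by $o(b^{-p})$. It therefore suffices to prove Theorems 1–3 for the relaxed problem. For a relaxed policy, let $\ell_T$ and $m_T$ be its expected average latency and migration over the first $T$ slots.

### B. Offline Planning via Level Decomposition

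Consider one coordinate, and put a price $D>0$ on migration. Let $\varphi(z)=p|z|^{p-1}\operatorname{sgn}z$, and let $x$ be a bounded, piecewise continuous path on $[0,T]$.

For a level $a\in\mathbb R$, a step function $u:[0,T]\to\{0,1\}$ records whether the service is above $a$. Define
$$\operatorname{cost}_a(u)=\int_0^T|\varphi(x_t-a)|\,\mathbf 1\{u_t\ne\mathbf 1_{x_t>a}\}\,dt+D\cdot\#\{\text{switches of }u\},$$
$$v_T(a)=\inf_u\operatorname{cost}_a(u),\qquad \Phi_D(x)=\int_{\mathbb R}v_T(a)\,da .$$
We regard a sequence $x_1,\dots,x_n$ as a path that is constant on unit intervals, and write $\operatorname{osc}x=\sup x-\inf x$.

**Lemma 2.** *The functional $\Phi_D$ is continuous in the uniform norm, and $\Phi_D(x)\le T(\operatorname{osc}x)^p$. For a sequence,*
$$\Phi_D(x)=\min_{y\in\mathbb R^n}\Big\{\sum_{t=1}^n|x_t-y_t|^p+D\sum_{t=2}^n|y_t-y_{t-1}|\Big\}.\tag{1}$$

*Proof.* The constant choices $u\equiv\mathbf 1_{x_0>a}$ give the upper bound.

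Suppose that $x$ and $x'$ take values in $[-M,M]$. Their level values vanish for $|a|>M$, and otherwise differ by at most $\int_0^T|\varphi(x_t-a)-\varphi(x'_t-a)|dt$. Since $\varphi$ is monotone, integrating over $a$ gives
$$|\Phi_D(x)-\Phi_D(x')|\le2p(2M)^{p-1}T\|x-x'\|_\infty .$$

For a sequence, we may take $u$ constant on each slot. Indeed, if $u$ visits a zero-cost state during a slot, holding that state throughout the slot adds no switch. The objective in (1) equals $\int\operatorname{cost}_a(\mathbf 1_{y>a})\,da$, so it is at least $\Phi_D(x)$.

Conversely, $\operatorname{cost}_a$ is submodular on $\{0,1\}^n$, and $\operatorname{cost}_{a'}-\operatorname{cost}_a$ is nondecreasing in $u$ for $a\le a'$. If $u$ and $u'$ are minimizers at levels $a$ and $a'$, then
$$\operatorname{cost}_a(u\vee u')-\operatorname{cost}_a(u)\le\operatorname{cost}_a(u')-\operatorname{cost}_a(u\wedge u')\le\operatorname{cost}_{a'}(u')-\operatorname{cost}_{a'}(u\wedge u')\le0 .$$
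Hence each level has a largest minimizer $u^a$, and $u^a$ is nonincreasing in $a$. The sequence $y_t=\sup\{a:u^a_t=1\}$ satisfies $\mathbf 1_{y>a}=u^a$ for all but finitely many $a$, so it attains $\Phi_D(x)$. ∎

We call this last sequence the *plan* for $x$. It lies between $\min x$ and $\max x$.

### C. Two Placement Algorithms

Both algorithms act on each coordinate separately and are then rounded as in Lemma 1.

> **Algorithm 1 (block planning, with price $D$ and block length $n$).** Divide time into blocks $I_1,I_2,\dots$ of $n$ slots. Stay at $0$ during $I_1$. During $I_j$, $j\ge2$, follow the plan for the trajectory restricted to $I_{j-1}\cup I_j\cup I_{j+1}$.

> **Algorithm 2 (reflection [7], with radius $r$).** Let $y_t$ be the point of $[X(t)-r,X(t)+r]$ nearest to $y_{t-1}$.

Algorithm 1 has window $2n$, and Algorithm 2 is online.

## V. Performance Analysis

### A. The Offline Optimum

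**Theorem 1.** *For every $p\ge1$,*
$$\lim_{b\to0}b^pL_\infty(b)=C_{\rm off}\,S,\qquad C_{\rm off}=(p+1)^{p-1}\left(\frac{\Gamma(1-\alpha/2)}{\Gamma(\alpha/2)}\right)^{p+1}.$$
*Moreover, there is a constant $\theta_0$ such that, if $wb^2\to\theta\in[\theta_0,\infty)$, then $\limsup_{b\to0}b^pL_w(b)\le C_{\rm off}S+Ce^{-c\theta}$.*

We first solve the priced problem for Brownian motion. We then pass to random walks, and finally enforce the budget.

**Lemma 3.** *For standard Brownian motion $B$ on $[0,T]$,*
$$\mathbb E\,\Phi_1(B)=\gamma T+O(\sqrt T),\qquad\gamma=\big(\alpha(1-\alpha)\big)^{\alpha-1}\frac{\Gamma(1-\alpha/2)}{\Gamma(\alpha/2)} .$$

*Proof.* **Step 1: the equilibrium measure.** Let $Z$ have density proportional to $(1-z^2)^{\alpha/2-1}$ on $[-1,1]$. We claim that
$$\mathbb E|Z-\delta|^{1-\alpha}=e_\alpha:=2^{1-\alpha}\frac{\Gamma(\alpha)\Gamma(1-\alpha/2)}{\Gamma(\alpha/2)}\quad\text{for all }\delta\in[-1,1].\tag{2}$$
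Map $[-1,1]$ affinely onto $[0,1]$, and let $q\in(0,1)$ be the image of $\delta$. The derivative of the left side is proportional to
$$\int_0^1\operatorname{sgn}(q-z)|q-z|^{-\alpha}\big(z(1-z)\big)^{\alpha/2-1}dz .$$
The substitution $z/(1-z)=uq/(1-q)$ turns this into
$$\big(q(1-q)\big)^{-\alpha/2}\int_0^\infty\operatorname{sgn}(1-u)|1-u|^{-\alpha}u^{\alpha/2-1}du,$$
which vanishes by the symmetry $u\mapsto1/u$. The left side of (2) is thus constant. At $\delta=-1$ it is a beta integral, equal to $e_\alpha$.

**Step 2: excursion weights.** Let $\Lambda_t^a$ be the occupation density of $B$ at level $a$, so that $\int\Lambda_T^a\,da=T$. Let $\nu=\nu_++\nu_-$ be the corresponding Itô measure, split into positive and negative excursions. We use two standard facts [18, Ch. XII].

- The positive excursions reaching $\epsilon$ have measure $1/(2\epsilon)$. After reaching $\epsilon$, they evolve as Brownian motion killed at $0$.
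- (Compensation formula.) Let $e_t$ be the excursion of $B-a$ starting at time $t$, if there is one. For a nonnegative predictable functional $h_t(e)$, we have $\mathbb E\sum_{t\le T}h_t(e_t)=\mathbb E\int_0^T\nu(h_t)\,d\Lambda^a_t$.

The *weight* of an excursion $e$ is $\zeta=\int|\varphi(e(t))|dt$. For $\lambda>0$, let $\psi(x)$ be the Laplace transform at $\lambda$ of the weight accumulated by Brownian motion from $x>0$ until it hits $0$. By the Feynman–Kac formula, $\psi$ is the bounded solution of $\psi''=2\lambda px^{p-1}\psi$ with $\psi(0)=1$. It is therefore a multiple of $\sqrt x\,K_\alpha\big(2\alpha\sqrt{2\lambda p}\,x^{1/(2\alpha)}\big)$.

The expansion of the Bessel function $K_\alpha$ at zero gives
$$\nu_+(1-e^{-\lambda\zeta})=\lim_{\epsilon\downarrow0}\frac{1-\psi(\epsilon)}{2\epsilon}=\mu\,\Gamma(1-\alpha)\lambda^\alpha,\qquad\mu=\frac{(2p\alpha^2)^\alpha}{2\Gamma(1+\alpha)} .$$
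By uniqueness of Laplace transforms and symmetry, $\nu_\pm(\zeta>u)=\mu u^{-\alpha}$. Consequently
$$\nu_\pm\big(\min(\zeta,u)\big)=\frac{\mu\,u^{1-\alpha}}{1-\alpha}\qquad(u\ge0).\tag{3}$$

**Step 3: the potential.** Fix $a$. Let $W_t(j)$ be the least level cost on $[0,t]$ of ending in state $j$, where a switch at time $t$ is allowed. Then $v_t(a)=\min_jW_t(j)$ and $\delta_t:=W_t(0)-W_t(1)\in[-1,1]$. Define
$$\Psi_t=\mathbb E_Z\min\{W_t(0),\,W_t(1)+Z\},$$
where the expectation is over $Z$ only. Note that $|\Psi_t-v_t(a)|\le1$.

Over an interval on which $B>a$ and the accumulated weight is $\zeta$, the value $W(1)$ is unchanged, and $W(0)$ becomes $\min\{W(0)+\zeta,W(1)+1\}$. Since $Z\le1$, the potential increases by
$$\mathbb E_Z\min\{\zeta,(Z-\delta)^+\},$$
where $\delta$ is taken at the start of the interval. Likewise, an interval on which $B<a$ increases it by $\mathbb E_Z\min\{\zeta,(\delta-Z)^+\}$. Each such increase lies in $[0,2]$.

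By (3) and (2), the integral of the increase against $\nu$ is
$$\frac{\mu}{1-\alpha}\,\mathbb E|Z-\delta|^{1-\alpha}=\frac{\mu e_\alpha}{1-\alpha}=\gamma,$$
*whatever the value of $\delta$*. The last equality uses $p\alpha=1-\alpha$.

Let $\Sigma$ be the sum of the increases over all excursions from $a$ that start by time $T$. Since $\delta_t$ is continuous and adapted, the compensation formula gives $\mathbb E\Sigma=\gamma\,\mathbb E\Lambda_T^a$.

The function $\Psi$ is locally Lipschitz in $t$, and $\{t:B_t=a\}$ is almost surely Lebesgue null. Hence $\Psi_T-\Psi_0$ differs from $\Sigma$ only through the interval before the first visit to $a$ and the excursion straddling $T$. It follows that $|v_T(a)-\Sigma|\le6$. Both quantities vanish if $B$ does not visit $a$, so
$$|\mathbb Ev_T(a)-\gamma\,\mathbb E\Lambda^a_T|\le6\,\mathbb P(B\text{ visits }a\text{ by time }T).$$
Integrate over $a$, and use $\mathbb E\operatorname{osc}B=O(\sqrt T)$. ∎

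**Lemma 4.** *For a coordinate $X$ with step variance $\sigma^2$, the limit $g(D)=\lim_n\frac1n\mathbb E\,\Phi_D(X(1),\dots,X(n))$ exists, and $g(D)\sim\gamma(\sigma^2D)^{1-\alpha}$ as $D\to\infty$.*

*Proof.* Call the expectation $\phi_n$. By (1) it is superadditive in $n$. Concatenating the plans of consecutive blocks of length $n$ costs, at each junction, at most $D$ times the oscillation over two blocks. So the limit exists, and
$$\phi_n/n\le g(D)\le\phi_n/n+CD/\sqrt n .\tag{4}$$

Fix $T$, and put $\rho=(\sigma^2D)^\alpha$, $\tau=\rho^2/\sigma^2$ and $n=\lceil T\tau\rceil$. Since $D\rho=\tau\rho^p$, we have $\phi_n=\tau\rho^p\,\mathbb E\Phi_1(\tilde x)$, where $\tilde x_t=X(\lceil\tau t\rceil)/\rho$ on $[0,n/\tau]$. Truncating this path at $T$ changes $\Phi_1$ by $O((\operatorname{osc}\tilde x)^p/\tau)$.

Every moment of $\operatorname{osc}\tilde x$ stays bounded as $D\to\infty$. Donsker's theorem and Lemma 2 therefore give $\mathbb E\Phi_1(\tilde x)\to\mathbb E\Phi_1(B)$. By (4) and Lemma 3, every limit point of $g(D)/\rho^p$ is $\gamma+O(T^{-1/2})$. Now let $T\to\infty$. ∎

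Let $G(D)$ be the sum of $g(D)$ over all coordinates. By (1), every relaxed policy satisfies
$$\liminf_T(\ell_T+Dm_T)\ge G(D),\qquad\text{where }G(D)\sim\gamma sD^{1-\alpha}.\tag{5}$$

**Lemma 5.** *If $D\ge C$ and $n=\vartheta D^{2\alpha}$ with $\vartheta\ge1$, then Algorithm 1 satisfies*
$$\limsup_T(\ell_T+Dm_T)\le G(D)+Ce^{-c\vartheta}D^{1-\alpha}.$$

*Proof.* Consider one coordinate, and put $\rho=D^\alpha$. Call a block *separating* if it contains two runs of at least $3\rho^2$ consecutive slots such that the minimum of $X$ on one exceeds its maximum on the other by at least $2\rho$.

By Donsker's theorem, for large $D$ a stretch of $\lceil7\rho^2\rceil$ slots contains such a pair with probability at least $c$. These events are independent for disjoint stretches. So a block fails to be separating with probability at most $Ce^{-c\vartheta}$.

In a separating block, for each level $a$, one of the two runs stays on one side of $a$ at distance at least $\rho$. Its weight is at least $3p\rho^{p+1}>2D$. Every minimizer at level $a$ must then agree with the user's side throughout that run. Indeed, correcting total disagreement saves more than two switches cost, and correcting partial disagreement adds no switch.

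These forced values decouple the level problems. Hence, if $I_{j-1}$ and $I_{j+1}$ are separating, the plans for all intervals containing $I_{j-1}\cup I_j\cup I_{j+1}$ coincide on $I_j$.

Compare Algorithm 1 with the plan for the first $k$ blocks, and let $3\le j<k$. If $I_{j-2},\dots,I_{j+1}$ are all separating, the two incur the same cost during $I_j$, including the move into that block. In any case the algorithm's cost there is at most $3n\Omega^p+D\Omega$, where $\Omega$ is the oscillation over these four blocks.

This bound has $L^2$ norm $O(n\vartheta^{p/2}\rho^p)$. By the Cauchy–Schwarz inequality, the expected excess per slot is at most $Ce^{-c\vartheta}\rho^p$, after adjusting constants. The three remaining blocks are negligible as $k\to\infty$. ∎

*Proof of Theorem 1.* Put $D_b=((1-\alpha)\gamma s/b)^{p+1}$. By (5),
$$\bar L_\infty(b)\ge G(D_b)-D_bb\sim\alpha\gamma sD_b^{1-\alpha}=\alpha(1-\alpha)^p\gamma^{p+1}Sb^{-p}=C_{\rm off}Sb^{-p}.$$

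For the upper bound, let $wb^2\to\theta$ with $\theta$ large. Run Algorithm 1 with $n=\lfloor w/2\rfloor$ and a price $D\in[D_b,2D_b]$, so that $n/D^{2\alpha}\ge c\theta$. Put $A=\gamma sD^{1-\alpha}$, $\varepsilon=Ce^{-c\theta}$ and $\eta=\sqrt\varepsilon$. For small $b$ and then large $T$, Lemma 5 and (5) give
$$\ell_T+Dm_T\le(1+2\varepsilon)A,\qquad\ell_T+(1\pm\eta)Dm_T\ge\big((1\pm\eta)^{1-\alpha}-\varepsilon\big)A .$$
Subtracting yields $Dm_T=(1-\alpha+O(\eta))A$, and hence $\ell_T\le(\alpha+O(\eta))A$.

The first estimate says that $m_T=(1+O(\eta))(D_b/D)^\alpha b$. So the choice $D=(1+C'\eta)D_b$ meets the budget for a suitable constant $C'$, and it lies in $[D_b,2D_b]$ once $\theta\ge\theta_0$. The latency is then at most $(1+O(\eta))C_{\rm off}Sb^{-p}$. This proves the second assertion, and letting $\theta\to\infty$ completes the first. ∎

### B. The Online Optimum

**Theorem 2.** *For every $p\ge1$, we have $\lim_{b\to0}b^pL_0(b)=C_{\rm on}S$, where $C_{\rm on}=1/(2^p(p+1))$. Consequently*
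$$\lim_{b\to0}\frac{L_0(b)}{L_\infty(b)}=2(p+1)\left(\frac{\Gamma(1+\alpha/2)}{\Gamma(1-\alpha/2)}\right)^{p+1},$$
*which equals $\Gamma(1/4)^4/(8\pi^2)$ for $p=1$.*

For one coordinate, let $\xi_t$ be the step and $\Delta_t=|y_t-y_{t-1}|$ the distance moved. Let $z_t=X(t)-y_t$ be the lag after the move, and $z_t^-=z_{t-1}+\xi_t$ the lag before it. If $F''$ is $H$-Lipschitz, Taylor's formula gives
$$\big|\mathbb EF(z+\xi)-F(z)-\tfrac12\sigma^2F''(z)\big|\le H\kappa^3/6 .\tag{6}$$

**Lemma 6.** *Suppose that $F(0)=0$, and that for all $z$,*
$$F(z)\le D|z|,\qquad|z|^p+\mathbb EF(z+\xi)-F(z)\ge g .$$
*Suppose that an online policy satisfies $F(z_t^-)-F(z_t)\le D\Delta_t$, with both terms on the left integrable. Then $\liminf_T(\ell_T+Dm_T)\ge g$ in this coordinate.*

*Proof.* Put $P_T=T(\ell_T+Dm_T)$. We may assume that $g\ge0$ and that every $P_T$ is finite. Since $\xi_t$ is independent of $z_{t-1}$,
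$$\mathbb EF(z_t)+D\,\mathbb E\Delta_t\ge\mathbb EF(z_{t-1})+g-\mathbb E|z_{t-1}|^p .$$
Summing gives $P_T+\mathbb EF(z_T)\ge Tg$. Also $\mathbb EF(z_T)\le D\,\mathbb E|z_T|\le D(1+P_T-P_{T-1})$. Hence $(1+D)P_T\ge DP_{T-1}+Tg-D$, and induction gives $P_T\ge(T-D)g-D$. ∎

*Proof of Theorem 2.* Put $r_i=s\sigma_i^{2\alpha}/(2b)$ and $D=2(1-\alpha)(s/(2b))^{p+1}$. Then
$$\sum_i\frac{\sigma_i^2}{2r_i}=b,\qquad\frac{D\sigma_i^2}{2r_i}=(1-\alpha)r_i^p,\qquad\alpha\sum_ir_i^p=C_{\rm on}Sb^{-p}.$$
In each coordinate define $F$ by $F(0)=F'(0)=0$ and $F''(z)=\frac2{\sigma^2}(r^p-|z|^p)^+$. This function is $D$-Lipschitz, with slope $\pm D$ outside $[-r,r]$. By (6), Lemma 6 applies with $g=r^p-O(r^{p-1})$ to every online policy of finite latency. Summing over coordinates and subtracting $Db$ gives
$$\bar L_0(b)\ge C_{\rm on}Sb^{-p}-O(b^{1-p}).$$

Conversely, run Algorithm 2 with radii $r_i$. It satisfies $|z_t|\le r$, $\Delta_t\le\kappa$ and $(z_t^-)^2-z_t^2=(2r+\Delta_t)\Delta_t$. Summing over $n$ slots from any state,
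$$\frac{n\sigma^2-r^2}{2r+\kappa}\le\mathbb E\sum\Delta_t\le\frac{n\sigma^2+r^2}{2r}.\tag{7}$$
So the budget is met.

Moreover $F(z_t^-)-F(z_t)=D\Delta_t$, and $|z|^p+\frac12\sigma^2F''(z)=r^p$ on $[-r,r]$. Telescoping with (6) gives $\limsup_T(\ell_T+Dm_T)\le r^p+O(r^{p-1})$ in each coordinate. By (7), its latency is at most $\alpha r^p+O(r^{p-1})$, which matches the lower bound.

The ratio follows from Theorem 1, using $\Gamma(1/4)\Gamma(3/4)=\pi\sqrt2$ for $p=1$. ∎

**Remark (finite networks).** Replace the grid by a torus of side $M$, large in terms of $b$. Projection onto the torus increases neither distances nor migration costs, so the offline upper bound persists.

For the online lower bound, measure $z$ on the torus and use the same $F$. The drift hypothesis of Lemma 6 is unchanged for $|z|\le M/2-\kappa$. It holds for the remaining $z$ once $(M/2-\kappa)^p\ge r^p+D\kappa$. For $p=1$, the online-to-offline ratio on such tori is therefore at least $\Gamma(1/4)^4/(8\pi^2)-o(1)$.

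### C. Short Prediction Windows

**Theorem 3.** *Let $p=1$, and let $wb^2\to\theta\in(0,1]$ as $b\to0$. Then*
$$\frac S4-\theta\le\liminf bL_w(b)\le\limsup bL_w(b)\le\frac S4-\theta+Ce^{-c/\theta}.$$

*Proof.* Delaying a policy with window $w$ by $w$ slots makes it online and preserves its budget. By the triangle inequality, its long-run latency increases by at most $wb$. Thus $\bar L_w(b)\ge\bar L_0(b)-wb$, which gives the lower bound.

For the upper bound, let $y$ be the output of Algorithm 2 with the radii above, and use position $y_{t+w}$ in slot $t$. This policy has window $w$ and meets the budget.

In one coordinate, let $\tau$ be the first time $u>t$ with $|X(u)-X(t)|>r$. For $t<u<\tau$, the point $X(t)$ lies in $[X(u)-r,X(u)+r]$. The move at time $u$ therefore brings $y$ closer to $X(t)$ by exactly $\Delta_u$. Hence
$$|X(t)-y_{t+w}|\le|z_t|-\sum_{t<u\le t+w}\Delta_u+2\sum_{\tau\le u\le t+w}\Delta_u .$$
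By the maximal Azuma–Hoeffding inequality, the strong Markov property and (7), the last sum has expectation at most
$$2e^{-r^2/(2\kappa^2w)}\Big(\kappa+\frac{w\sigma^2+r^2}{2r}\Big)\le\frac Cb\,e^{-c/\theta}.$$
Average over $t$ and sum over coordinates. The first term contributes at most $S/(4b)+O(1)$. By (7), the second contributes $-(1-o(1))wb$. ∎

### D. The Lyapunov Algorithm

Call an online policy *follow-me* if every migration ends at the current cell of the service's user.

The algorithm of [1] maintains a queue $Q(t+1)=\max\{Q(t)+E(t)-b,0\}$, which is initially empty. Given $V>0$, in each slot it minimizes $V$ times the latency plus $Q(t)E(t)$.

**Theorem 4.** *Let $p=1$.*

*(a) Every follow-me policy that meets the budget $b$ has long-run latency at least $S/(3b)-C$.*

*(b) Suppose that $N=1$, the nodes are identical, and $c_0>0$. For every $V>0$, the algorithm of [1] with exact per-slot minimization is follow-me and meets the budget.*

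*Proof.* (a) In each coordinate put $h=2\sigma\sqrt{D/3}$ and $F(z)=(hz^2-|z|^3/3)/\sigma^2$. Then
$$F(z)\le\frac{3h^2}{4\sigma^2}|z|=D|z|,\qquad|z|+\tfrac12\sigma^2F''(z)=h .$$
In each slot, either $\Delta_t=0$, or $z_t=0$ and $\Delta_t=|z_t^-|$. Also $|z_t|\le\kappa t$. So Lemma 6 applies with $g=h-\kappa^3/(3\sigma^2)$, and the total latency is at least $2s\sqrt{D/3}-Db-C$. Take $D=S/(3b^2)$.

(b) The computing delay does not depend on the placement. Write $X=X(t)$, $Y=Y(t-1)$ and $Q=Q(t)$. Staying has objective value $V\|X-Y\|_1$. Moving to $y\ne Y$ has value $V\|X-y\|_1+Q(\|y-Y\|_1+c_0)$.

If $Q\ge V$ or $X=Y$, staying is strictly best. Otherwise the value of a move is at least $(V-Q)\|X-y\|_1+Q(\|X-Y\|_1+c_0)$, with equality at $y=X$. So $X$ is the only optimal destination for a move.

Since migrations occur only when $Q<V$, we have $Q(T+1)\le V+c_0+2\max_{t\le T}\|X(t)\|_1$. Hence
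$$\sum_{t\le T}\mathbb E\,E(t)\le bT+\mathbb EQ(T+1)\le bT+V+O(\sqrt T).\qquad∎$$

We do not claim that the algorithm of [1] attains the bound in (a).

## VI. Numerical Evaluation

The table evaluates the formulas of Theorems 1 and 2. No simulation is involved.

| $p$ | $C_{\rm off}$ | $C_{\rm on}$ | Limiting ratio |
|---|---|---|---|
| 1 | 0.11424 | 0.25000 | 2.188 |
| 2 | 0.02502 | 0.08333 | 3.331 |
| 3 | 0.00700 | 0.03125 | 4.463 |

For example, take $p=1$ and one user performing simple random walk on the square grid, so that $S=2$. To leading order, the mean distance to her service is about $0.228/b$ offline and $0.5/b$ under the best online policy. It is at least $0.666/b$ under any follow-me policy. By Theorem 3, closing half of the gap between the first two figures requires a window of at least $0.135/b^2$ slots.

## VII. Conclusion

For mean-zero random walks with bounded steps and a small migration budget, we computed the offline optimum of the service placement problem of [1]. With hop-count latency, exact foresight removes about 54% of the best online latency, although the users have no predictable drift. The relevant prediction horizon is of order $b^{-2}$.

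The proof uses the separation of costs into coordinates and levels. It remains open to find the corresponding constants for Euclidean distances, for migration costs that do not grow with distance, and for populations dense enough that computing delay affects the leading order.
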